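\documentclass{article}
\usepackage{fullpage,times,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{List Decoding Meets Crowdsourcing:\\ Extracting Experts from Biased Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawase, Kuroki, and Miyauchi find a few experts among many uniform guessers by mining the graph of pairwise agreements. They leave open the cases of unequal experts, non-uniform non-experts, and open-ended questions. We treat all three, for exact matching of answers and for any inner-product similarity that admits efficient linear optimization. The \emph{predictability} of a worker is her largest expected agreement with a fixed answer key. We give a polynomial-time algorithm that scores $n$ workers without knowing any correct answer. Given $O(\Delta^{-4}\log n)$ questions, with high probability no worker who answers independently is scored above her predictability. On every input, the amounts by which the accuracies exceed the scores plus $\Delta$ have squares summing to at most $1$, and this constant is optimal. Hence, whenever $p>\beta$, all but $4/(p-\beta)^2$ experts of accuracy $p$ can be separated from independent non-experts of predictability $\beta$, however these are biased. For $p<\beta$, this is impossible. For multiple-choice questions and independent non-experts of given min-entropy, the same algorithm reaches the exact threshold, which is the list-decoding capacity. In contrast, every method that sees only the agreement graph fails below the Johnson bound, which approaches $p=\sqrt{\beta}$ as the number of choices grows.
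\end{abstract}

\section{Introduction}
A requester who sends difficult questions to a crowd often finds that only a few workers know the subject. Majority voting then reflects the many non-experts, and the requester has no correct answers with which to test anyone. Kawase, Kuroki, and Miyauchi~\cite{KKM} approach this situation through the \emph{agreement graph}, whose edge weights count the questions on which two workers coincide. They extract a dense part of this graph, called the expert core. They prove that, given enough questions, it is unlikely to contain a non-expert, provided that all experts are equally skilled and all non-experts guess uniformly.

Non-experts, however, are attracted by plausible wrong answers, and different people are often attracted by the same ones. For an open-ended question, uniform guessing is not even a meaningful description. Consider Table~\ref{table:example}. Each of the experts $w_1,w_2,w_3$ answers two questions correctly. The non-experts $w_4,w_5,w_6$ share a misconception about $q_1$ and scatter elsewhere. The agreement graph consists of two identical triangles, so it cannot tell the groups apart. The answers themselves do show a difference: one key matches every expert twice, whereas no key matches every non-expert twice.

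\begin{table}[h]
\caption{Two groups of workers with the same pairwise agreements.}\label{table:example}
\centering
\begin{tabular}{c|c|ccc|ccc}
\toprule
&&\multicolumn{3}{c|}{Experts}&\multicolumn{3}{c}{Non-experts}\\
&correct&$w_1$&$w_2$&$w_3$&$w_4$&$w_5$&$w_6$\\
\midrule
$q_1$&A&A&A&F&G&G&G\\
$q_2$&B&B&E&B&H&J&L\\
$q_3$&C&D&C&C&I&K&M\\
\bottomrule
\end{tabular}
\end{table}

This suggests describing a non-expert only by her \emph{predictability}, the largest expected fraction of her answers that one can write down in advance. A group of non-experts who are more predictable than the experts are accurate can imitate the experts around a false key. We ask whether this is the only obstacle, and whether an efficient algorithm can succeed whenever it is absent.

\subsection{Our Contribution}
For non-experts who work independently, we answer both questions affirmatively, up to the unavoidable loss of a bounded number of experts. The results address the three directions left open in~\cite{KKM}: experts of different skill, non-experts who are not uniformly random, and open-ended answers compared by a similarity measure. Specifically:
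\begin{enumerate}
\item We score all workers without ground truth, with a total squared shortfall of at most $1$ beyond a chosen resolution;
\item We determine the threshold for extracting experts and reach it in polynomial time;
\item We derive two answer aggregation algorithms from the scores;
\item We determine the strictly worse threshold of methods based on the agreement graph.
\end{enumerate}

\paragraph{First result.}
Given a resolution $\Delta$, our algorithm assigns a score $\theta_u$ to each of the $n$ workers (Theorem~\ref{thm:main}). With $O(\Delta^{-4}\log n)$ questions, it is unlikely that any worker who answers independently is scored above her predictability. On every input, the true accuracies $\acc_u$ satisfy
\[
\sum_{u=1}^n(\acc_u-\theta_u-\Delta)_+^2\le 1,
\]
where $x_+=\max\{x,0\}$. Thus, however large the crowd is, the scores overlook only one perfect worker's worth of expertise. The constant $1$ is optimal. The algorithm handles exact matching and any inner-product similarity for which a best-matching key can be computed. For a fixed resolution and number of choices, it takes $O(n^2m)$ time on $m$ questions, as does the algorithm of~\cite{KKM}.

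\paragraph{Second result.}
Suppose that the experts have accuracy at least $p$ and that the non-experts answer independently with predictability at most $\beta<p$. Nothing else is assumed about the experts, and the non-experts may all favor the same wrong answers. From $O((p-\beta)^{-4}\log n)$ questions, we obtain a set that with high probability contains no non-expert and misses at most $4/(p-\beta)^2$ experts (Corollary~\ref{cor:core}). The threshold $p=\beta$ is sharp, and the number of missed experts is optimal in the worst case up to a constant factor (Theorem~\ref{thm:limits}).

Both kinds of independence can be relaxed. Independence across questions can be replaced by a tail bound. For non-experts of given min-entropy, this yields the list-decoding capacity as the exact threshold (Corollary~\ref{cor:entropy}). Unknown coalitions of up to $g$ workers multiply the number of missed experts by $O(g)$, which is again optimal (Theorem~\ref{thm:collusion}).

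\paragraph{Third result.}
If, in addition, the correct answer has a sufficient lead among the experts on most questions, one round of voting recovers the set of experts exactly (Theorem~\ref{thm:exact}). Our second aggregation algorithm needs no gap between experts and non-experts. It applies to independent workers who do not favor wrong answers, with abilities that vary arbitrarily across workers and questions (Theorem~\ref{thm:fit}).

\paragraph{Fourth result.}
For questions with $s$ choices, write $\tilde x=(x-1/s)/(1-1/s)$. With sufficiently many experts and questions, the agreement graph reveals an expert if $\tilde p^2>\tilde\beta$. If $\tilde p^2<\tilde\beta$, then in the worst case no algorithm using this graph does appreciably better than picking a worker at random (Theorem~\ref{thm:graph}). This threshold is the Johnson bound. For uniform guessers, $\tilde\beta=0$ and the two thresholds coincide, which explains why the graph suffices in~\cite{KKM}. With five choices and experts of accuracy $0.6$, the graph tolerates predictability up to $0.4$, whereas our algorithm tolerates any value below $0.6$. Agreement hypergraphs of any fixed order also fall short of the threshold $p=\beta$.

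\subsection{Related Work}
The closest work is~\cite{KKM}, which builds on the study of crowds with few experts by Li, Baba, and Kashima~\cite{LBK}. Most guarantees for answer aggregation concern the Dawid--Skene model~\cite{DS,KOS,ZCZJ}, in which a worker's error probabilities do not vary with the question. Shah, Balakrishnan, and Wainwright~\cite{SBW} allow such variation, subject to orderings of the workers and the questions. Pilliat~\cite{Pilliat} gives a polynomial-time minimax procedure when only the workers are ordered. These two papers treat binary questions, and their structural assumptions do not cover a crowd with arbitrary biases.

Adversarial workers can be tolerated if the requester checks some items herself~\cite{SVC} or if most workers follow the standard model~\cite{KA}. We assume neither. Lin, Mausam, and Weld~\cite{LMW} study open-ended questions through a generative model. Meir et al.~\cite{Meir} assess workers in general answer spaces by their average proximity to the others, and Xu, Walder, and Xu~\cite{XWX} bound unobserved accuracies by agreement rates. We are not aware of an earlier bound on the total shortfall that is independent of the crowd size and needs no model for the experts.

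For the Johnson bound and list-decoding capacity, see~\cite{Guruswami}. Our proofs use several classical tools: a Bessel-type inequality of the kind behind the Johnson bound, Polyak's switching subgradient method~\cite{Polyak}, Maurey's sampling argument~\cite{Pisier}, Riesz products in the form used by Salem and Zygmund~\cite{SZ}, and moment matching. Aggregating predictions subject to lower bounds on their accuracies is an idea of Balsubramani and Freund~\cite{BF}, who obtain those bounds from labeled data.

\section{Model}\label{sec:model}
There are workers $1,\dots,n$, where $n\ge2$, and questions $1,\dots,m$. The possible answers to question $q$ form a compact subset $\cC_q$ of the unit ball of a Euclidean space. This set contains $0$, which represents a blank. The similarity of two answers is their inner product.

In the \emph{exact-match} case, the non-blank answers are standard basis vectors, at least two per question. There are $s$ of them for an \emph{$s$-choice} question, and there may be arbitrarily many for an open-ended one. Another example is the cosine similarity of embedded texts.

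A \emph{key} is a vector $m^{-1/2}(c_1,\dots,c_m)$ with $c_q\in\cC_q$. The set $\cA$ of keys lies in the unit ball of $\mathbb{R}^D$ for some $D$. The answers of worker $u$ form a random key $X_u$, her \emph{sheet}, and the correct answers form an unknown fixed key $a^*$. The \emph{accuracy} of $u$ is $\acc_u=\ip{X_u}{a^*}$. In the exact-match case, this is the fraction of questions that she answers correctly. Define
\[
h(y)=\max_{a\in\cA}\ip{y}{a}.
\]
This function is nonnegative and $1$-Lipschitz. We assume an oracle that returns a maximizing key, with a fixed rule for ties. In the exact-match case, the oracle picks the largest positive coordinate for each question, or the blank if there is none. For embeddings, one may take $\cC_q$ to be the whole ball, and then the oracle normalizes each block.

The \emph{predictability} of $u$ is $h(\E X_u)$. In the exact-match case, it equals
\[
\frac1m\sum_{q=1}^m\max_{c\ne0}\Pr[u\text{ answers }c\text{ to }q].
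\]
Fix a resolution $\Delta\in(0,1]$ and a failure probability $\delta\in(0,1)$. For $\beta\ge0$, worker $u$ is \emph{$\beta$-bounded} if at least one of the following holds:
\begin{itemize}
\item[(A)] Her answers to different questions are independent, $h(\E X_u)\le\beta$, and $m\ge128\Delta^{-4}\log(n^2/\delta)$.
\item[(B)] For every fixed key $a$, we have $\Pr[\ip{X_u}{a}>\beta]\le\delta\, n^{-130/\Delta^4}$.
\end{itemize}
Condition (B) allows any dependence across questions, and it is meaningful even for a single question with a long answer. Under either condition, the distribution of $X_u$ is unknown and may differ from worker to worker.

Worker $u$ is \emph{independent} if $X_u$ is independent of $(X_w)_{w\ne u}$. More generally, she is \emph{$g$-dependent} if this holds after at most $g-1$ other workers, fixed but unknown, are left out. Independent workers may still share misconceptions, since these are part of their distributions. The non-experts of~\cite{KKM} are independent and have predictability $1/s$.

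Finally, $u$ is \emph{unbiased} if $h(\E X_u)=\ip{\E X_u}{a^*}$, so that her predictability is her expected accuracy. In the exact-match case, this says that no wrong answer is more likely than the correct one. Among our theorems, only Theorem~\ref{thm:fit} assumes unbiasedness.

\section{Algorithms}
Throughout, let $\tau=\Delta^2/8$ and $T=\lceil\tau^{-2}\rceil$.

\subsection{Scoring Algorithm}
The sheet of a non-expert is the sum of its mean and a noise vector. The mean matches no key well, and the noise is nearly orthogonal to anything computed from the other sheets. Our algorithm tries to explain each worker in this way. It subtracts from $X_u$ a \emph{residual} $Z_u$ whose inner product with every earlier residual is small, choosing $Z_u$ so that the remainder matches no key well.

This attempt cannot succeed for many experts. The residual of each of them would have to point toward $a^*$, and only a few nearly orthogonal vectors can do so. Algorithm~\ref{alg:score} gives the details. We stress that the constraints involve the earlier residuals, and that the earlier sheets enter only through them. This is what allows any number of non-experts to share a bias.

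\begin{algorithm2e}[t]
\caption{Scoring algorithm}\label{alg:score}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Sheets $X_1,\dots,X_n$; resolution $\Delta$}
\Output{Scores $\theta_1,\dots,\theta_n$}
\For{$u\leftarrow1,\dots,n$}{
  $z\leftarrow0$ and $L\leftarrow\emptyset$\;
  \For{$i\leftarrow1,\dots,T$}{
    \eIf{$\ip{z}{Z_w}>2\tau$ for some $w<u$}{
      $e\leftarrow-Z_w$ for the first such $w$\;
    }{
      Add $z$ to $L$, and let $e$ be a key maximizing $\ip{X_u-z}{e}$\;
    }
    $z\leftarrow(z+\tau e)/\max\{1,\|z+\tau e\|\}$\;
  }
  Let $Z_u$ be the first $z\in L$ that minimizes $h(X_u-z)$\;
  $\theta_u\leftarrow h(X_u-Z_u)-3\tau$\;
}
\Return $\theta_1,\dots,\theta_n$\;
\end{algorithm2e}

The algorithm uses $O(n^2D/\Delta^4)$ arithmetic operations and $O(n/\Delta^4)$ oracle calls. In the exact-match case, every vector it forms is supported on answers that some worker has given. Hence $D$ can be replaced by the number of such question--answer pairs, which is at most $nm$, and no list of candidates is needed.

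\subsection{Expert Extraction Algorithm}
For a threshold $\beta$, the \emph{certified core} is $W_\beta=\{u:\theta_u>\beta\}$. The scores do not depend on $\beta$, so one run produces the cores for all thresholds.

To guard against coalitions of size up to $g$, we use \emph{median scores}. Let $r$ be the smallest odd integer with $r\ge32\log(n/\delta)$. In each of $r$ independent rounds, assign every worker independently and uniformly to one of $4g$ groups, and run Algorithm~\ref{alg:score} within each group. Let $\bar\theta_u$ be the median of the $r$ scores of $u$.

\subsection{Answer Aggregation Algorithms}
The first algorithm, \textsf{Vote-and-Regrade}, is for the exact-match case. It takes the plurality answers of $W_\beta$ as a provisional key. Given a gap $\epsilon$, it then selects all workers whose agreement with this key exceeds $\beta+\epsilon/2$. Any existing aggregation method can be applied to the selected workers.

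The second algorithm, \textsf{Fit-Scores}, works for any similarity in our model. Given a set $W$ of workers, it computes a mixture of keys $\hat a\in\mathrm{conv}(\cA)$ that maximizes
\[
\min_{u\in W}\bigl(\ip{X_u}{\hat a}-\theta_u\bigr)
\]
within an additive error of $\tau$. This is a zero-sum game, and multiplicative weights~\cite{FS} solves it with $O(\tau^{-2}\log n)$ oracle calls. In the exact-match case, each question is then given the answer of largest weight in $\hat a$.

\section{Theoretical Results}\label{sec:results}
All proofs are in Appendix~\ref{sec:proofs}. We begin with the guarantee for the scores.

\begin{theorem}\label{thm:main}
The scores of Algorithm~\ref{alg:score} have the following properties.
\begin{itemize}
\item[(i)] If worker $u$ is independent and $\beta_u$-bounded, then $\Pr[\theta_u>\beta_u]\le\delta/n$.
\item[(ii)] For all sheets $X_1,\dots,X_n$ and every correct key $a^*$, we have $\sum_{u}(\acc_u-\theta_u-\Delta)_+^2\le1$.
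\end{itemize}
\end{theorem}

Part (i) assumes nothing about the workers other than $u$. For an independent, unbiased worker who satisfies (A), it makes $\theta_u$ a lower confidence bound on her expected accuracy. Part (ii) is deterministic. Together they give the following two corollaries.

\begin{corollary}\label{cor:core}
Let $\epsilon\in(0,1]$ and $\Delta=\epsilon/2$. Suppose that every non-expert is independent and $\beta$-bounded, and that every expert has accuracy at least $\beta+\epsilon$. Then $W_\beta$ misses at most $4/\epsilon^2$ experts, and with probability at least $1-\delta$ it contains no non-expert.
\end{corollary}

Let $H_s(x)=x\log_s(s-1)-x\log_sx-(1-x)\log_s(1-x)$ be the $s$-ary entropy function.

\begin{corollary}\label{cor:entropy}
Consider $s$-choice questions answered without blanks. Suppose that every expert has accuracy at least $p>1/s$, and that every non-expert is independent and produces no single sheet with probability greater than $s^{-\rho m}$. If $H_s(1-p)<\rho$, then there are $\beta$, $\Delta$, and $C$, depending only on $s,p,\rho$, with the following property. For $m\ge C\log(n/\delta)$, the core $W_\beta$ misses at most $C$ experts, and with probability at least $1-\delta$ it contains no non-expert.
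\end{corollary}

The next theorem extends the guarantee to coalitions.

\begin{theorem}\label{thm:collusion}
If worker $u$ is $g$-dependent and $\beta_u$-bounded, then $\Pr[\bar\theta_u>\beta_u]\le9\delta/n$. On every input, $\sum_u(\acc_u-\bar\theta_u-\Delta)_+^2\le8g$.
\end{theorem}

In particular, Corollary~\ref{cor:core} holds for $g$-dependent non-experts and median scores, with $32g/\epsilon^2$ missed experts and failure probability $9\delta$. We now turn to answer aggregation.

\begin{theorem}\label{thm:exact}
Consider the exact-match case under the assumptions of Corollary~\ref{cor:core}, where each worker either belongs to the set $\cE$ of experts or is a non-expert. Suppose that, on all but $\epsilon m/4$ questions, the correct answer leads every other answer by more than $4/\epsilon^2$ votes within $\cE$. Then \textsf{Vote-and-Regrade} selects exactly $\cE$ with probability at least $1-2\delta$.
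\end{theorem}

\begin{theorem}\label{thm:fit}
Let $m\ge128\Delta^{-4}\log(n^2/\delta)$. Let $\cH$ be the set of independent, unbiased workers whose answers to different questions are independent. With probability at least $1-3\delta$, simultaneously for all nonempty $W\subseteq\cH$, the output of \textsf{Fit-Scores} satisfies
\[
\sum_{u\in W}\bigl(\ip{\E X_u}{a^*-\hat a}-2\Delta\bigr)_+^2\le4.
\]
In the exact-match case, suppose further that for some $k$ workers in $W$, on every question, the probability of the correct answer exceeds that of each wrong answer by at least $\gamma>0$. Then, on the same event, the fraction of wrong outputs is at most $(4/\gamma)(\Delta+1/\sqrt k)$.
\end{theorem}

These $k$ workers need not be known, and they need not be the most accurate ones. If every worker outside $\cH$ is independent and $\beta$-bounded, Theorem~\ref{thm:main} allows us to take $W=W_\beta$.

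The following theorem shows what no algorithm can do. Its instances are drawn at random, correct answers included.

\begin{theorem}\label{thm:limits}
Consider $s$-choice questions.
\begin{itemize}
\item[(i)] Let $k$ divide $n$, and let $1/s<p<\beta\le1$. There is a random instance with $k$ experts and $n-k$ independent non-experts of predictability $\beta$ in which any algorithm that names one worker names an expert with probability $k/n$. All experts have accuracy at least $p$ with probability tending to $1$ as $m\to\infty$. The same holds, for large $m$, with the non-experts of Corollary~\ref{cor:entropy} if $H_s(1-p)>\rho$.
\item[(ii)] Let $s=2$ and $d\in\mathbb{R}_{\ge0}^n$ with $\|d\|\le1$. There is a random instance in which the $nm$ answers are distributed as independent fair coins, while worker $u$ has expected accuracy $1/2+d_u/(2\sqrt e)$. The workers with $d_u=0$ are independent uniform guessers.
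\item[(iii)] There is a random instance in which the $nm$ answers are independent and uniform, while worker $1$ has accuracy $1$.
\end{itemize}
\end{theorem}

Part (i) shows that the thresholds in both corollaries are sharp. In (ii) and (iii), the answers have the same law as those of a crowd of uniform guessers. For large $m$, any scores satisfying Theorem~\ref{thm:main}(i) are therefore all at most $1/s$ with probability at least $1-\delta$.

By (ii), every nonnegative vector in a Euclidean ball of constant radius thus occurs as a shortfall. In particular, $\lfloor1/(4e\epsilon^2)\rfloor$ experts of expected accuracy $1/2+\epsilon$ can go unnoticed. By (iii), the sum in Theorem~\ref{thm:main}(ii) can be as large as $(1-1/s-\Delta)_+^2$, so no constant below $1$ is valid for all $s$ and $\Delta$. Replacing each worker with $g$ identical copies multiplies both quantities by $g$, which shows that Theorem~\ref{thm:collusion} is tight up to a constant factor.

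For the exponent $4$ in the number of questions, we have only conditional evidence. Take $m$ independent samples $G+\sqrt{\lambda/k}\,\xi\,\mathbf{1}_S$, where $G\sim N(0,I_n)$ and $\xi\sim N(0,1)$ are independent and $|S|=k$. Regard the signs of the coordinates as answers and the sign of $\xi$ as the correct answer. The workers outside $S$ are uniform guessers, and those in $S$ have expected accuracy $1/2+\pi^{-1}\arctan\sqrt{\lambda/k}$. Suppose that a polynomial-time algorithm met the guarantee of Corollary~\ref{cor:core} with $O(\epsilon^{-c}\log n)$ questions, where $2<c<4$. Testing whether its output is empty would detect such a spike, for a large constant $\lambda$, from $O(k^{c/2}\log n)$ samples. Efficient algorithms are conjectured to need about $k^2$ samples when $k$ is a power of $n$ below $\sqrt n$~\cite{BR}.

Finally, we determine the power of the agreement graph. For each set of at most $t$ workers, a question partitions the set according to equality of answers. The \emph{order-$t$ agreement data} records how many questions produce each partition of each such set. For $t=2$, this is the agreement graph. The expert core and the peeling order of~\cite{KKM} are functions of it.

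Call an $s$-choice instance \emph{$(p,\beta)$-separated} if all answers are independent and non-blank, $k$ experts have expected accuracy at least $p$, and all other workers have predictability at most $\beta$. Recall that $\tilde x=(x-1/s)/(1-1/s)$.

\begin{theorem}\label{thm:graph}
Fix $s\ge2$, $k\ge2$, a multiple $n$ of $k$, and $1/s<\beta<p<1$, and let $m\to\infty$.
\begin{itemize}
\item[(i)] If $\tilde p^2>\tilde\beta+1/k$, then in every $(p,\beta)$-separated instance, a heaviest edge of the agreement graph joins two experts with probability $1-o(1)$.
\item[(ii)] If $\tilde p^2<\tilde\beta$, then every algorithm that sees only the agreement graph and names one worker has a $(p,\beta)$-separated instance on which it names an expert with probability at most $k/n+o(1)$.
\item[(iii)] For every $t\ge2$, there are values $p>\beta$, depending only on $s$ and $t$, for which the conclusion of (ii) holds for algorithms that see only the order-$t$ agreement data.
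\end{itemize}
\end{theorem}

Parts (ii) and (iii) place no limit on the running time. On the same instances, Corollary~\ref{cor:core} finds an expert with high probability once $k$ exceeds a constant depending only on $p-\beta$.

\section{Conclusion}
When non-experts work independently, the threshold for extracting experts is the point at which the experts become more accurate than the non-experts are predictable. A polynomial-time algorithm reaches this threshold and loses only a bounded number of experts. Pairwise agreements lead only as far as the Johnson bound.

Several problems remain. Our study is theoretical and its sample-size constants are large, so the behavior of the scores on real data has yet to be examined. We do not know whether the exponent $\Delta^{-4}$ in condition (B) is necessary for efficient algorithms. It would also be useful to handle similarities that are not inner products, such as those derived from edit distance.

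\appendix
\section{Omitted proofs in Section~\ref{sec:results}}\label{sec:proofs}
We first prove three lemmas.

\begin{lemma}\label{lem:bessel}
Let $\kappa\ge0$. If $a,z_1,z_2,\dots,z_n$ lie in the unit ball and $\ip{z_u}{z_w}\le\kappa^2$ for all $u\ne w$, then $\sum_u(\ip{z_u}{a}-\kappa)_+^2\le1$.
\end{lemma}
\begin{proof}
Put $d_u=(\ip{z_u}{a}-\kappa)_+$. Since every $d_u$ is nonnegative,
\[
\|d\|^2+\kappa\|d\|_1=\Bigl\langle\sum_ud_uz_u,a\Bigr\rangle
\le\Bigl\|\sum_ud_uz_u\Bigr\|
\le\sqrt{\|d\|^2+\kappa^2\|d\|_1^2}
\le\|d\|+\kappa\|d\|_1.
\]
Hence $\|d\|\le1$.
\end{proof}

For the residuals computed by Algorithm~\ref{alg:score}, define
\[
F_u=\{z:\|z\|\le1,\ \ip{z}{Z_w}\le\tau\text{ for all }w<u\}
\quad\text{and}\quad
V_u=\min_{z\in F_u}h(X_u-z).
\]

\begin{lemma}\label{lem:loop}
We have $\|Z_u\|\le1$, $\ip{Z_u}{Z_w}\le2\tau$ for all $w<u$, and $\theta_u\le V_u-2\tau$.
\end{lemma}
\begin{proof}
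The first two properties hold for every element of $L$, and $0\in L$. Let $z^*\in F_u$ attain $V_u$. Call an inner iteration \emph{productive} if $\ip{e}{z^*-z}>\tau$. Since $\|e\|\le1$, a productive iteration satisfies
\[
\|z+\tau e-z^*\|^2<\|z-z^*\|^2-\tau^2,
\]
and the projection onto the unit ball does not increase the distance to $z^*$. The initial squared distance is at most $1\le T\tau^2$, so some iteration is not productive.

An iteration with $e=-Z_w$ is productive, because $\ip{z}{Z_w}-\ip{z^*}{Z_w}>2\tau-\tau$. Therefore, in the unproductive iteration, $z$ is added to $L$ and $e$ is a maximizing key. This gives
\[
h(X_u-Z_u)\le h(X_u-z)=\ip{X_u-z^*}{e}+\ip{z^*-z}{e}\le V_u+\tau.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Suppose that the answers of $u$ to different questions are independent and $m\ge128\Delta^{-4}\log(n^2/\delta)$. Let $N_u=X_u-\E X_u$. For every fixed $y$ with $\|y\|\le1$, each of the events $\ip{N_u}{y}>\tau$ and $\|N_u\|>1+\tau$ has probability at most $\delta/n^2$.
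\end{lemma}
\begin{proof}
Hoeffding's inequality~\cite{Hoeffding} states that a sum of independent variables with ranges of lengths $\ell_q$ exceeds its mean by $x>0$ or more with probability at most $\exp(-2x^2/\sum_q\ell_q^2)$.

For $\ip{N_u}{y}$, we may take $\ell_q=2\|y_q\|/\sqrt m$, where $y_q$ is the $q$th block of $y$, and $x=\tau$. For $\|N_u\|^2$, whose mean is at most $1$, we may take $\ell_q=4/m$ and $x=2\tau$. Both bounds are at most $\exp(-m\tau^2/2)=\exp(-m\Delta^4/128)\le\delta/n^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Part (ii).}
Since $\ip{X_u-Z_u}{a^*}\le h(X_u-Z_u)=\theta_u+3\tau$ and $3\tau\le\Delta/2$, we have
\[
\acc_u-\theta_u-\Delta\le\ip{Z_u}{a^*}-\Delta/2.
\]
By Lemma~\ref{lem:loop}, Lemma~\ref{lem:bessel} applies to the residuals with $\kappa=\sqrt{2\tau}=\Delta/2$. This proves (ii).

\paragraph{Part (i).}
The residuals $Z_1,\dots,Z_{u-1}$ are functions of $X_1,\dots,X_{u-1}$. We condition on these sheets, which leaves the law of $X_u$ unchanged. By Lemma~\ref{lem:loop}, it suffices to show that $V_u\le\beta_u+2\tau$ with probability at least $1-\delta/n$.

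Suppose that (A) holds. By Lemma~\ref{lem:noise} and a union bound over at most $n$ events, the vector $z=N_u/(1+\tau)$ belongs to $F_u$ with probability at least $1-\delta/n$. In that case,
\[
V_u\le h(X_u-z)=h(\E X_u+\tau z)\le\beta_u+\tau.
\]

Suppose now that (B) holds. We show that $V_u$ is controlled by the agreement of $X_u$ with a short list of mixtures of keys, and that this list does not depend on $X_u$. Let $K=\mathrm{conv}(\cA)$, which is compact. The minimax theorem gives
\[
V_u=\max_{a\in K}\Bigl(\ip{X_u}{a}-\max_{z\in F_u}\ip{z}{a}\Bigr).
\]
The point $0$ satisfies the constraints of $F_u$ strictly, so Lagrangian duality gives
\[
\max_{z\in F_u}\ip{z}{a}=\min_{\lambda\ge0}\Bigl(\Bigl\|a-\sum_{w<u}\lambda_wZ_w\Bigr\|+\tau\|\lambda\|_1\Bigr).
\]
Thus there are $a\in K$ and $\lambda\ge0$ such that, with $y=\sum_{w<u}\lambda_wZ_w$ and $\Lambda=\|\lambda\|_1$,
\begin{equation}\label{eq:dual}
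V_u=\ip{X_u}{a}-\|a-y\|-\tau\Lambda.
\end{equation}
Since $V_u\ge0$, we have $\Lambda\le1/\tau$.

Let $Y$ consist of $0$ and all vectors $j\tau(Z_{w_1}+\dots+Z_{w_T})/T$ with $j\in\{1,\dots,T\}$ and $w_1,\dots,w_T<u$. Then $|Y|\le(T+1)n^T$. We claim that some $y'\in Y$ satisfies $\|y-y'\|\le\tau\Lambda+\tau$.

If $\Lambda=0$, take $y'=0$. Otherwise, draw $w_1,\dots,w_T$ independently with probabilities $\lambda_w/\Lambda$, and let $\bar z$ be the average of the corresponding residuals. Then $\E\|y-\Lambda\bar z\|^2\le\Lambda^2/T\le\tau^2\Lambda^2$, so some outcome has $\|y-\Lambda\bar z\|\le\tau\Lambda$. Rounding $\Lambda$ down to a multiple of $\tau$ proves the claim.

Let $P$ be the Euclidean projection onto $K$. Since $a\in K$,
\[
\|a-Py'\|\le\|a-y'\|\le\|a-y\|+\tau\Lambda+\tau.
\]
Combining this with~\eqref{eq:dual} and $\|X_u\|\le1$, we obtain
\[
V_u\le\max_{y'\in Y}\ip{X_u}{Py'}+\tau.
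\]

Put $\eta=\delta n^{-130/\Delta^4}$. By (B), every key $b$ satisfies $\E(\ip{X_u}{b}-\beta_u)_+\le\eta$, and by convexity so does every $b\in K$. Markov's inequality and a union bound over $Y$ now give
\[
\Pr[V_u>\beta_u+2\tau]\le|Y|\,\eta/\tau\le(T+1)\sqrt T\,n^T\eta\le n^{2T-1}\eta\le\delta/n.
\]
The third inequality uses $(T+1)\sqrt T\le2^{T-1}$, which holds because $T\ge64$. The last uses $T\le65\Delta^{-4}$.\qed

\subsection{Proofs of Corollaries~\ref{cor:core} and~\ref{cor:entropy}}
For Corollary~\ref{cor:core}, Theorem~\ref{thm:main}(i) and a union bound exclude all non-experts with probability at least $1-\delta$. An expert outside $W_\beta$ has $\acc_u-\theta_u-\Delta\ge\epsilon/2$. By Theorem~\ref{thm:main}(ii), there are at most $4/\epsilon^2$ such experts.

For Corollary~\ref{cor:entropy}, choose $\beta\in(1/s,p)$ with $H_s(1-\beta)<\rho$, which is possible by continuity. By the standard bound on the volume of a Hamming ball~\cite{Guruswami}, at most $s^{mH_s(1-\beta)}$ sheets without blanks agree with a given key on more than $\beta m$ questions. Hence every non-expert satisfies
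\[
\Pr[\ip{X_u}{a}>\beta]\le s^{-m(\rho-H_s(1-\beta))}
\]
for every key $a$. With $\Delta=(p-\beta)/2$, condition (B) holds once $m\ge C\log(n/\delta)$ for a sufficiently large $C=C(s,p,\rho)$. We take $C\ge4/(p-\beta)^2$ and apply Corollary~\ref{cor:core}.\qed

\subsection{Proof of Theorem~\ref{thm:collusion}}
Call a round \emph{clean} if the group of $u$ contains none of the at most $g-1$ workers left out in the definition of $g$-dependence. Each round fails to be clean with probability at most $1/4$, independently of the other rounds. By Hoeffding's inequality, the probability that at least $3r/8$ rounds are not clean is at most $e^{-r/32}\le\delta/n$.

Condition on the group assignments. In a clean round, $u$ is independent of the rest of her group, which has at most $n$ members. The proof of Theorem~\ref{thm:main}(i) therefore shows that her score exceeds $\beta_u$ with probability at most $\delta/n$. By Markov's inequality, this happens in at least $r/8$ clean rounds with probability at most $8\delta/n$. Outside these two events, fewer than $r/2$ of her scores exceed $\beta_u$, and so $\bar\theta_u\le\beta_u$.

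For the second claim, let $\theta_u^{(i)}$ be the score of $u$ in round $i$. At least half of these scores are at most $\bar\theta_u$. Applying Theorem~\ref{thm:main}(ii) to each of the $4g$ groups in each round, we get
\[
\sum_u(\acc_u-\bar\theta_u-\Delta)_+^2\le\frac2r\sum_{i=1}^r\sum_u(\acc_u-\theta_u^{(i)}-\Delta)_+^2\le8g.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}
With probability at least $1-\delta$, the core is obtained from $\cE$ by removing at most $4/\epsilon^2$ workers. The provisional key is then correct on all but $\epsilon m/4$ questions. Thus the agreement of any worker with this key differs from her accuracy by at most $\epsilon/4$.

By Lemma~\ref{lem:noise} in case (A), and directly in case (B), all non-experts have accuracy at most $\beta+\tau\le\beta+\epsilon/4$ with probability at least $1-\delta$. When both events occur, every non-expert has agreement at most $\beta+\epsilon/2$, and every expert has agreement at least $\beta+3\epsilon/4$.\qed

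\subsection{Proof of Theorem~\ref{thm:fit}}
For $u\in\cH$, put $z_u=N_u/(1+\tau)$. With probability at least $1-3\delta$, the following hold for all $u\in\cH$ and $w\in\cH\setminus\{u\}$:
\[
\theta_u\le\ip{\E X_u}{a^*},\qquad
\ip{N_u}{a^*}\ge-\tau,\qquad
\|z_u\|\le1,\qquad
\ip{z_u}{z_w}\le\tau.
\]
Indeed, the first family fails with probability at most $\delta$, by Theorem~\ref{thm:main}(i) and unbiasedness. The other three follow from at most $2n^2$ applications of Lemma~\ref{lem:noise}. For the last family, we condition on a value of $z_w$ with $\|z_w\|\le1$.

Assume these inequalities and fix $W\subseteq\cH$. The first two give $\ip{X_u}{a^*}\ge\theta_u-\tau$. The value of the game is therefore at least $-\tau$, and $\ip{X_u}{\hat a}\ge\theta_u-2\tau$ for all $u\in W$. Define
\[
d_u=(\acc_u-\theta_u-\Delta)_+\quad\text{and}\quad d'_u=(\ip{z_u}{\hat a}-\sqrt\tau)_+.
\]
By Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:bessel}, both vectors have norm at most $1$. Lemma~\ref{lem:bessel} is deterministic, so it applies although $\hat a$ depends on the answers. For $u\in W$,
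\begin{align*}
\ip{\E X_u}{a^*-\hat a}
&=\acc_u-\ip{X_u}{\hat a}-\ip{N_u}{a^*}+(1+\tau)\ip{z_u}{\hat a}\\
&\le d_u+d'_u+\Delta+4\tau+\sqrt\tau
\le d_u+d'_u+2\Delta.
\end{align*}
The first claim follows from $\|d+d'\|\le2$.

In the exact-match case, $\ip{\E X_u}{a^*-\hat a}$ is a sum of one term per question, and each term is nonnegative by unbiasedness. If the output for a question is wrong, then $\hat a$ gives its correct answer weight at most $1/2$. For each of the $k$ workers, the corresponding term is then at least $\gamma/(2m)$. Hence the fraction $f$ of wrong outputs satisfies $k(f\gamma/2-2\Delta)_+^2\le4$, which gives the stated bound.\qed

\subsection{Proof of Theorem~\ref{thm:limits}}
For (i), divide the workers into groups of size $k$, and give each group its own uniformly random key without blanks. On each question, each worker independently follows the key of her group with probability $\beta$, and otherwise gives one of the other answers uniformly. Choose one group uniformly at random, independently of everything else. Declare its members to be the experts and its key to be correct.

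Given the keys, the workers are independent and have predictability $\beta$, and the accuracies of the experts concentrate around $\beta>p$. The answers are independent of the chosen group, so every algorithm succeeds with probability $k/n$. For the entropy version, draw each sheet uniformly among those that agree with the key of its group on exactly $\lceil pm\rceil$ questions. There are $s^{m(H_s(1-p)-o(1))}\ge s^{\rho m}$ such sheets for large $m$.

For (ii), define on $\{-1,1\}^n$ the function
\[
f(x)=e^{-1/2}\,\mathrm{Im}\prod_{u=1}^n(1+\mathrm{i}\,d_ux_u).
\]
Then $|f(x)|\le e^{-1/2}\prod_u(1+d_u^2)^{1/2}\le1$. Expanding the product shows that $\E[f(x)x_u]=d_u/\sqrt e$ for uniform $x$. Independently for each question, draw the answers $x$ uniformly, and let the correct answer be $+1$ with probability $(1+f(x))/2$. Worker $u$ is correct with probability $1/2+d_u/(2\sqrt e)$. If $d_u=0$, her answer is independent of the correct answer and the other answers jointly.

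For (iii), draw the correct answers uniformly, let worker $1$ report them, and let all others guess uniformly and independently.\qed

\subsection{Proof of Theorem~\ref{thm:graph}}
\paragraph{Part (i).}
Conditionally on any other sheet, a non-expert has expected agreement at most $\beta$ with it. By Hoeffding's inequality, with probability $1-o(1)$, all agreement fractions involving a non-expert are at most $\beta+o(1)$, and all experts have accuracy at least $p-o(1)$.

Subtract $(1/s,\dots,1/s)$ from each answer vector and rescale. Sheets then become unit vectors $\tilde X_u$, and two sheets with agreement fraction $x$ have inner product $\tilde x$. Let $M$ be the largest inner product between two distinct experts. Projecting onto the centered correct key gives
\[
k^2\tilde p^2-o(1)\le\Bigl\|\sum_{u\text{ expert}}\tilde X_u\Bigr\|^2\le k+k(k-1)M.
\]
Since $\tilde p^2>1/k$, it follows that $M\ge\tilde p^2-1/k-o(1)$. This exceeds $\tilde\beta$ by a positive constant, which proves (i).

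\paragraph{Parts (ii) and (iii).}
We use finitely supported distributions $\nu_0,\nu_1$ on $[0,1]$ with rational probabilities. Their moments of orders $2,\dots,t$ must agree, and their means must satisfy
\begin{equation}\label{eq:means}
\mathrm{mean}(\nu_0)<\tilde\beta<\tilde p<\mathrm{mean}(\nu_1).
\end{equation}
For (ii), we have $t=2$. Choose a rational $x$ with $\tilde p<x<\tilde\beta^{1/2}$. Let $\nu_1$ be the point mass at $x$, and let $\nu_0$ be the Bernoulli distribution with mean $x^2$.

For (iii), solve the Vandermonde system
\[
\sum_{i=0}^t\sigma_i(i/t)^j=\mathbf{1}[j=1]\qquad(j=0,\dots,t).
\]
The solution is rational, and its positive and negative parts have the same mass. Normalize these parts to obtain $\nu_1$ and $\nu_0$, respectively, on the points $i/t$. Then $\nu_1$ has the larger mean, and we choose $\beta$ and $p$ to satisfy~\eqref{eq:means}.

Divide the workers into $G=n/k$ groups of size $k$. For each $j\in\{1,\dots,G\}$, we construct a random instance in which group $j$ consists of the experts. It has $m_0$ main questions, which equalize the expected agreement data, and $m-m_0$ padding questions, which hide the fluctuations. Constants below may depend on everything except $m$.

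\emph{Main questions.}
A type is a list $(c_i,b_i)_{i=1}^G$. Consider the product distribution on types in which each $c_i$ is a uniform answer, $b_j\sim\nu_1$, and $b_i\sim\nu_0$ for $i\ne j$. On a question of a given type, the correct answer is $c_j$. Each member of group $i$ independently answers $c_i$ with probability $b_i$ and otherwise answers uniformly.

Put $R=\lceil m^{3/4}\rceil$. Fix a common denominator of all type probabilities, and let $m_0$ be its largest multiple not exceeding $m-Rs^n$. We include each type among the main questions in exactly its prescribed proportion.

Averaged over types, the groups are independent. Moreover, $\ell\le t$ specified members of group $i$ give answers $x_1,\dots,x_\ell$ with probability
\[
\E_{b_i}\E_{c_i}\prod_{v=1}^{\ell}\Bigl(\frac1s+b_i\Bigl(\mathbf{1}[x_v=c_i]-\frac1s\Bigr)\Bigr).
\]
The inner expectation is a polynomial in $b_i$ of degree at most $t$. Its linear coefficient vanishes because $c_i$ is uniform, so its expectation is the same under $\nu_0$ and $\nu_1$. Consequently, the order-$t$ agreement data $S_j$ of the main questions has the same mean for every $j$. Each $S_j$ is a sum of $m_0$ independent bounded vectors. Taking these sums independent for different $j$, we obtain
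\begin{equation}\label{eq:close}
\E\|S_j-S_1\|=O(\sqrt m).
\end{equation}

\emph{Padding questions.}
For a list $x\in\{1,\dots,s\}^n$ of answers to one question, let $\chi(x)$ be the integer vector of its order-$t$ agreement data. Fix one list $x_0$. For each $x\ne x_0$, draw $U_x$ independently and uniformly from $\{0,\dots,R-1\}$. Add $U_x$ questions on which the workers deterministically answer $x$. Fill the remaining positions with $x_0$, and choose the correct answers to all padding questions arbitrarily.

Since $m-m_0=o(m)$, condition~\eqref{eq:means} shows that, for large $m$, every value of $(U_x)$ gives a $(p,\beta)$-separated instance. The padding contributes
\[
Q=(m-m_0)\chi(x_0)+\sum_{x\ne x_0}U_x\bigl(\chi(x)-\chi(x_0)\bigr)
\]
to the agreement data.

\emph{Indistinguishability.}
Let $\Gamma$ be the lattice generated by the vectors $\chi(x)-\chi(x_0)$. Fix a basis of $\Gamma$ and express each basis vector through these generators. This shows that every $y\in\Gamma$ is an integer combination of the generators whose coefficients have total absolute value $O(\|y\|)$.

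Shifting one $U_x$ by an integer $v$ changes its law by at most $|v|/R$ in total variation. Thus $Q+y$ and $Q$ are at total variation distance $O(\|y\|/R)$. Both $S_j$ and $S_1$ are sums of $m_0$ values of $\chi$, so $S_j-S_1\in\Gamma$. By~\eqref{eq:close}, the complete data $S_j+Q$ and $S_1+Q$ are at total variation distance $O(\sqrt m/R)=o(1)$.

It follows that any algorithm using only this data satisfies
\[
\sum_{j=1}^G\Pr[\text{it names a member of group $j$ in instance $j$}]\le1+o(1).
\]
Hence, for some $j$ and some value of $(U_x)$, it names an expert with probability at most $1/G+o(1)=k/n+o(1)$.\qed

\end{document}
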